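# An exact condition on the weights in an extragradient-like algorithm for monotone mappings and demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing and Shang proved strong convergence of an extragradient-like algorithm for two inverse-strongly monotone mappings and infinitely many nonexpansive mappings in a Hilbert space. We determine exactly which weights of the $W$-mapping make the same algorithm converge for all families of $\kappa_k$-demicontractive mappings, $\kappa_k<1$. Assuming a common solution, demiclosedness and standard step sizes, the necessary and sufficient condition is the nonnegativity of an explicit tridiagonal quadratic form. For $\kappa$-strict pseudocontractions, $0<\kappa<1$, and a constant weight $\gamma$, it reads $\gamma\le((1-\kappa)/(1+\kappa))^2$. Infinite families of Lipschitz pseudocontractions are also covered, provided that each mapping is listed twice and the weights are suitably small.

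**MSC:** 47H05; 47H09; 47J25

**Keywords:** demicontractive mapping; inverse-strongly monotone mapping; strict pseudocontraction; strong convergence; $W$-mapping

## 1 Introduction

The $W$-mapping of Shimoji and Takahashi [1] combines infinitely many fixed point constraints through nested convex combinations with weights $\gamma_k$. Qing and Shang [2] used it to approximate a common fixed point of nonexpansive mappings which also solves two variational inequalities. For nonexpansive mappings the weights play little role: Sulaver [3] recently showed, for a closely related algorithm, that every sequence of weights in $(0,1)$ gives strong convergence.

The situation changes when the mappings may increase distances, since the expansion at one level is passed on to the levels above it. The usual remedy for strict pseudocontractions is to relax each mapping until it is nonexpansive before nesting; see, for example, [4]. This solves the fixed point problem, but it does not tell us when the original algorithm works, or how much relaxation is needed.

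This paper answers both questions. We give a necessary and sufficient condition on the weights under which the algorithm of [2] converges for all families of demicontractive mappings with prescribed constants, assuming demiclosedness, a common solution and standard step sizes. The condition holds automatically for nonexpansive mappings, so the main theorem of [2] is a special case. Convergence persists on the boundary of the admissible region, where a uniform quadratic descent estimate can fail. We then obtain a residual rate for strict pseudocontractions with particular step sizes, and an application to Lipschitz pseudocontractions.

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$. The fixed point set of $T:K\to K$ is written $F(T)$.

A mapping $B:K\to H$ is *$\mu$-inverse-strongly monotone*, where $\mu>0$, if
$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2,\qquad x,y\in K.$$
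We write $VI(K,B)$ for the set of $u\in K$ such that $\langle Bu,v-u\rangle\ge0$ for all $v\in K$. It equals $F(P_K(I-\lambda B))$ for every $\lambda>0$.

Let $\kappa<1$. A mapping $T:K\to K$ is a *$\kappa$-strict pseudocontraction* [5] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad x,y\in K.\tag{2.1}$$
It is *$\kappa$-demicontractive* [6] if $F(T)\ne\emptyset$ and (2.1) holds for $x\in K$ and $y\in F(T)$. Negative values of $\kappa$ are allowed. If (2.1) holds with $\kappa=1$, then $T$ is a *pseudocontraction*. For $0\le\kappa<1$, a $\kappa$-strict pseudocontraction is Lipschitz with constant $(1+\kappa)/(1-\kappa)$.

We say that $I-T$ is *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $Tx=x$.

Throughout, $f:K\to K$ is a contraction with coefficient $\alpha\in(0,1)$, and $A$ is a bounded self-adjoint linear operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$. We fix $0<\tau<\bar\gamma/\alpha$ and put
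$$\sigma=\bar\gamma-\tau\alpha>0.$$
For $0<t\le\|A\|^{-1}$ one has $\|I-tA\|\le1-t\bar\gamma$ [7]. Hence, if $F\subset K$ is nonempty, closed and convex, then $P_F(I-t(A-\tau f))$ is a contraction. Its fixed point is the unique $x^*\in F$ satisfying
$$\langle\tau f(x^*)-Ax^*,q-x^*\rangle\le0,\qquad q\in F.\tag{2.2}$$
Equivalently, $x^*=P_F(\tau f+I-A)x^*$.

Given mappings $T_k:K\to K$ and weights $\gamma_k\in(0,1)$, the $W$-mapping of depth $n$ is defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{2.3}$$
Building on Marino and Xu [7] and Iiduka and Takahashi [8], Qing and Shang [2] studied the algorithm
$$
\begin{cases}
x_1\in K,\\
y_n=P_K(x_n-\eta_nB_2x_n),\\
z_n=P_K(y_n-\lambda_nB_1y_n),\\
x_{n+1}=P_K\big(\alpha_n\tau f(x_n)+(I-\alpha_nA)W_nz_n\big).
\end{cases}\tag{2.4}
$$
Their proof of strong convergence requires nonexpansive $T_k$, the bound $\sup_k\gamma_k<1$, conditions (a) and (b) of Theorem 3.1 below, and summable variation of $\{\alpha_n\}$, $\{\lambda_n\}$ and $\{\eta_n\}$. Variation conditions can be avoided by the viscosity principle of Aoyama and Kohsaka [9]. For nonexpansive $T_k$, the descent estimate of [3] also removes the uniform bound on the weights and allows them to depend on $n$. We claim no novelty for these relaxations.

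Our condition on the weights is the following. Put $\Lambda_0=1$ and $\Lambda_k=\gamma_1\cdots\gamma_k$.

**Definition 2.1** Let $\kappa_k<1$ for $k\ge1$. A sequence $\{\gamma_k\}\subset(0,1)$ is *admissible* for $\{\kappa_k\}$ if
$$Q_n(t):=\sum_{k=1}^n\Lambda_k\big[(1-\gamma_k)t_k^2-\kappa_k(t_k-\gamma_{k+1}t_{k+1})^2\big]\ge0\tag{2.5}$$
for every $n$ and all real $t_1,\dots,t_n$, where $t_{n+1}=0$.

If all $\kappa_k\le0$, every sequence in $(0,1)$ is admissible. In general, admissibility can be tested by a recursion. Starting from $r_1=0$, put
$$s_k=1-\gamma_k(1+r_k),\qquad b_k=s_k-\kappa_k,\qquad
c_k=\begin{cases}\kappa_k/b_k,&\kappa_k\ne0,\\0,&\kappa_k=0,\end{cases}
\qquad r_{k+1}=c_ks_k.\tag{2.6}$$
Whenever these numbers are defined, $b_kc_k=\kappa_k$ and $r_{k+1}-\kappa_k=b_kc_k^2$. Therefore
$$s_k\|h\|^2+r_{k+1}\|d\|^2-\kappa_k\|h-d\|^2=b_k\|h+c_kd\|^2\tag{2.7}$$
for all vectors $h,d$.

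**Lemma 2.2** *The sequence $\{\gamma_k\}$ is admissible if and only if, for every $k$,*
$$b_k\ge0,\qquad\text{with } b_k>0\text{ whenever }\kappa_k\ne0.\tag{2.8}$$
*In that case $1+r_k>0$ for every $k$.*

*Proof* Suppose that (2.8) holds for $k<n$. We have
$$\Lambda_k(1-\gamma_k)t_k^2=\Lambda_ks_kt_k^2+\Lambda_{k-1}r_k(\gamma_kt_k)^2.$$
Together with (2.7), this gives
$$Q_n(t)=\sum_{k<n}\Lambda_kb_k(t_k+c_k\gamma_{k+1}t_{k+1})^2+\Lambda_nb_nt_n^2.$$
Thus (2.8) for all $k$ implies admissibility.

Conversely, let $n$ be the first index at which (2.8) fails. Take $t_n=1$ and $t_k=-c_k\gamma_{k+1}t_{k+1}$ for $k<n$. Then $Q_n(t)=\Lambda_nb_n$, which is negative if $b_n<0$. If $b_n=0$ and $\kappa_n\ne0$, then
$$Q_{n+1}(t_1,\dots,t_n,\varepsilon)=2\Lambda_{n+1}\kappa_n\varepsilon+O(\varepsilon^2),$$
which is negative for a suitable small $\varepsilon$.

The last assertion follows by induction. If $1+r_k>0$, then $s_k<1$. For $\kappa_k\ge0$ we have $r_{k+1}\ge0$. For $\kappa_k<0$,
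$$b_k(1+r_{k+1})=b_k+\kappa_ks_k=s_k+|\kappa_k|(1-s_k).$$
The middle expression is positive if $s_k\le0$, and the last one is positive if $0<s_k<1$. $\square$

The recursion (2.6) corresponds to the known composition rule for conically averaged mappings and demicontractions (Bartz, Dao and Phan [10], Cegielski [11]), solved for the constant of the inner mapping. We need a version that retains the remainder. For $\kappa_k=0$, the next lemma gives the descent estimate of [3].

**Lemma 2.3** *Let $\kappa_k$ be real numbers, and let $x,u_k,v_k\in H$ satisfy, for $1\le k\le n$,*
$$u_k=(1-\gamma_k)x+\gamma_kv_k,\qquad \|v_k\|^2\le\|u_{k+1}\|^2+\kappa_k\|v_k-u_{k+1}\|^2.\tag{2.9}$$
*Put $h_k=v_k-x$, $d_k=u_k-x$ and $D_k=\|x\|^2-\|u_k\|^2$. Then, for $k\le n$, we have $d_k=\gamma_kh_k$ and*
$$D_k\ge\gamma_k\big[D_{k+1}+(1-\gamma_k)\|h_k\|^2-\kappa_k\|h_k-d_{k+1}\|^2\big],\tag{2.10}$$
*with equality if equality holds in (2.9). If the weights are admissible, the numbers*
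$$e_k:=D_k-r_k\|d_k\|^2=-2\langle d_k,x\rangle-(1+r_k)\|d_k\|^2\tag{2.11}$$
*satisfy*
$$e_k\ge\gamma_k\big[e_{k+1}+b_k\|h_k+c_kd_{k+1}\|^2\big].\tag{2.12}$$

*Proof* Insert (2.9) into the identity
$$\|u_k\|^2=(1-\gamma_k)\|x\|^2+\gamma_k\|v_k\|^2-\gamma_k(1-\gamma_k)\|h_k\|^2$$
to obtain (2.10). Subtracting $r_k\gamma_k^2\|h_k\|^2$ and using (2.7) gives (2.12). $\square$

If each $T_k$ is $\kappa_k$-demicontractive, $p$ is a common fixed point and $z\in K$, then Lemma 2.3 applies to
$$x=z-p,\qquad u_k=U_{n,k}z-p,\qquad v_k=T_kU_{n,k+1}z-p.\tag{2.13}$$
Here $d_{n+1}=0$ and $e_{n+1}=0$. For admissible weights, (2.12) gives $e_k\ge0$ for all $k\le n$. Consequently,
$$\|W_nz-p\|\le\|z-p\|,\qquad (1+r_k)\|U_{n,k}z-z\|\le2\|z-p\|.\tag{2.14}$$

The squares in (2.12) control only combinations of consecutive displacements. The next lemma recovers each displacement separately, and this is what settles the boundary case.

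**Lemma 2.4** *Let $T_k$ be $\kappa_k$-demicontractive, with $I-T_k$ demiclosed at zero, and let $p\in\bigcap_kF(T_k)$. Let $W^{(j)}$ be the $W$-mapping of depth $m_j\to\infty$ formed with an admissible sequence $\{\gamma_k^{(j)}\}_{k\ge1}$. Assume that*
$$0<\inf_j\gamma_k^{(j)}\le\sup_j\gamma_k^{(j)}<1\qquad\text{for each }k.\tag{2.15}$$
*If $\{z_j\}\subset K$ is bounded and $\|z_j-p\|^2-\|W^{(j)}z_j-p\|^2\to0$, then $W^{(j)}z_j-z_j\to0$, and every weak cluster point of $\{z_j\}$ lies in $\bigcap_kF(T_k)$.*

*Proof* Use (2.13) with $z=z_j$, suppressing the index $j$. We show that $h_k\to0$ for every fixed $k$. It suffices to find, within any subsequence, a further subsequence with this property. We may therefore assume that $\gamma_k^{(j)}\to\gamma_k\in(0,1)$ for every $k$.

The limit sequence is admissible by (2.5). By Lemma 2.2 and induction on $k$, the numbers in (2.6) converge to those of the limit sequence. From now on $r_k,s_k,b_k,c_k$ denote these limits. Since $1+r_k>0$, (2.14) shows that each $d_k$ and each $h_k$ stays bounded. By hypothesis $e_1\to0$, so (2.12) yields
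$$e_k\to0,\qquad b_k\|h_k+c_kd_{k+1}\|^2\to0\qquad(k\ge1).\tag{2.16}$$

First consider an index with $r_k=0$, so that $s_k=1-\gamma_k>0$. If $\kappa_k=0$, then $b_k>0$ and $c_k=0$, and (2.16) gives $h_k\to0$. If $\kappa_k\ne0$, then $d_{k+1}=-h_k/c_k+o(1)$, and (2.11) gives
$$\frac{e_k}{\gamma_k}=-2\langle h_k,x\rangle-\gamma_k\|h_k\|^2+o(1),$$
$$c_ke_{k+1}=2\langle h_k,x\rangle-\frac{1+r_{k+1}}{c_k}\|h_k\|^2+o(1).$$
Now $(1+r_{k+1})/c_k=s_k/\kappa_k-1+s_k=s_k/\kappa_k-\gamma_k$. Adding the two equations, we obtain
$$\frac{e_k}{\gamma_k}+c_ke_{k+1}=-\frac{1-\gamma_k}{\kappa_k}\|h_k\|^2+o(1).$$
Hence again $h_k\to0$.

The remaining indices follow by induction. If $r_k\ne0$, then $k\ge2$ and $\kappa_{k-1}\ne0$, so $b_{k-1}>0$ and $c_{k-1}\ne0$. From $h_{k-1}\to0$ and (2.16) we get $d_k\to0$, that is, $h_k\to0$.

In particular, $W^{(j)}z_j-z_j=d_1\to0$. For fixed $k$, the points $\zeta_j=z_j+d_{k+1}\in K$ satisfy $\zeta_j-z_j\to0$ and $T_k\zeta_j-\zeta_j=h_k-d_{k+1}\to0$. Demiclosedness completes the proof. $\square$

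The last three lemmas are known.

**Lemma 2.5** *If $T:K\to K$ is demicontractive or a continuous pseudocontraction, then $F(T)$ is closed and convex. In the second case, $I-T$ is demiclosed at zero.*

*Proof* In the first case, $F(T)$ is the set of $p\in K$ satisfying
$$\|Tv-p\|^2\le\|v-p\|^2+\kappa\|v-Tv\|^2\qquad(v\in K),$$
as one sees by taking $v=p$. These inequalities are affine in $p$.

In the second case $I-T$ is monotone, and $F(T)$ is the set of $p\in K$ with $\langle v-Tv,v-p\rangle\ge0$ for all $v\in K$. For the nontrivial inclusion, take $v=p+t(Tp-p)$, divide by $t$ and let $t\downarrow0$. Demiclosedness follows by passing to the limit in $\langle(v-Tv)-(x_j-Tx_j),v-x_j\rangle\ge0$. $\square$

**Lemma 2.6** *If $B$ is $\mu$-inverse-strongly monotone, $0<\lambda<2\mu$ and $V=P_K(I-\lambda B)$, then*
$$\|Vx-Vy\|^2\le\|x-y\|^2-\Big(1-\frac\lambda{2\mu}\Big)\|(I-V)x-(I-V)y\|^2.$$

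*Proof* Put $u=x-y$, $v=Vx-Vy$ and $w=Bx-By$. Firm nonexpansiveness of $P_K$ gives $\|v\|^2\le\langle u-\lambda w,v\rangle$. Hence
$$\|v\|^2\le\|u\|^2-\|u-v\|^2-2\lambda\mu\|w\|^2+2\lambda\langle w,u-v\rangle.$$
The last two terms sum to at most $\frac{\lambda}{2\mu}\|u-v\|^2$. $\square$

**Lemma 2.7** [12] *Let $\xi_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\xi_{n+1}\le(1-\beta_n)\xi_n+\beta_n\rho_n$. Suppose that $\limsup_j\rho_{n_j}\le0$ for every subsequence with $\liminf_j(\xi_{n_j+1}-\xi_{n_j})\ge0$. Then $\xi_n\to0$.*

## 3 Main results

**Theorem 3.1** *Let $B_i:K\to H$ be $\mu_i$-inverse-strongly monotone for $i=1,2$. For $k\ge1$, let $T_k:K\to K$ be $\kappa_k$-demicontractive, where $\kappa_k<1$, with $I-T_k$ demiclosed at zero. Let $f,A,\tau$ be as in Section 2, and suppose that*
$$F=\bigcap_{k=1}^\infty F(T_k)\cap VI(K,B_1)\cap VI(K,B_2)\ne\emptyset.$$
*Assume that*

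(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$0<\inf\lambda_n\le\sup\lambda_n<2\mu_1$ and $0<\inf\eta_n\le\sup\eta_n<2\mu_2$;*

(c) *$\{\gamma_k\}\subset(0,1)$ is admissible for $\{\kappa_k\}$.*

*Then the sequence generated by (2.4) converges strongly to the point $x^*=P_F(\tau f+I-A)x^*$.*

*Conversely, suppose that $\{\gamma_k\}\subset(0,1)$ is not admissible. Then there are linear $\kappa_k$-strict pseudocontractions $T_k$ on $K=H=\mathbb R^2$, with $\bigcap_kF(T_k)=\{0\}$, having the following property. For $A=I$ and $f=B_1=B_2=0$, every sequence generated by (2.4) under (a) with $x_1\ne0$ satisfies $\|x_n\|\to\infty$.*

*Proof* We first prove convergence. Given Lemma 2.4, the argument follows the established pattern of [9, 12]. The set $F$ is closed and convex by Lemmas 2.5 and 2.6, so $x^*$ is well defined. We consider only $n$ large enough that $\alpha_n\le\|A\|^{-1}$. Put
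$$w_n=W_nz_n,\qquad g=\tau f(x^*)-Ax^*,\qquad \xi_n=\|x_n-x^*\|^2.$$
By Lemma 2.6 and (b), there is $\varepsilon>0$ such that
$$\xi_n-\|w_n-x^*\|^2\ge\varepsilon\|x_n-y_n\|^2+\varepsilon\|y_n-z_n\|^2+\big(\|z_n-x^*\|^2-\|w_n-x^*\|^2\big).\tag{3.1}$$
The last term is nonnegative by (2.14).

Write $x_{n+1}=P_K(x^*+q_n+\alpha_ng)$, where
$$q_n=\alpha_n\tau\big(f(x_n)-f(x^*)\big)+(I-\alpha_nA)(w_n-x^*).$$
Then $\|q_n\|\le(1-\sigma\alpha_n)\|x_n-x^*\|$, and therefore
$$\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\|g\|/\sigma\}.\tag{3.2}$$
Thus all the sequences are bounded. Since $w_n\in K$,
$$\|x_{n+1}-w_n\|\le\alpha_n\|\tau f(x_n)-Aw_n\|\to0.\tag{3.3}$$
Firm nonexpansiveness of $P_K$ gives
$$\xi_{n+1}\le\langle q_n+\alpha_ng,x_{n+1}-x^*\rangle
\le\tfrac12(1-\sigma\alpha_n)\xi_n+\tfrac12\xi_{n+1}+\alpha_n\langle g,x_{n+1}-x^*\rangle.$$
Hence
$$\xi_{n+1}\le(1-\sigma\alpha_n)\xi_n+2\alpha_n\langle g,x_{n+1}-x^*\rangle.\tag{3.4}$$

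Let $\{n_j\}$ be a subsequence with $\liminf_j(\xi_{n_j+1}-\xi_{n_j})\ge0$. By (3.3), the left side of (3.1) tends to zero along it. Lemma 2.4 now shows that $y_{n_j}$, $z_{n_j}$, $w_{n_j}$ and $x_{n_j+1}$ all differ from $x_{n_j}$ by null sequences. It also shows that every weak cluster point $q$ of $\{x_{n_j}\}$ belongs to $\bigcap_kF(T_k)$.

For such a $q$, pass to a further subsequence on which $x_{n_j}\rightharpoonup q$ and $\lambda_{n_j}\to\lambda\in(0,2\mu_1)$. Then
$$\|y_{n_j}-P_K(I-\lambda B_1)y_{n_j}\|\le\|y_{n_j}-z_{n_j}\|+|\lambda_{n_j}-\lambda|\,\|B_1y_{n_j}\|\to0.$$
So $q\in VI(K,B_1)$ by Lemmas 2.5 and 2.6. The same argument gives $q\in VI(K,B_2)$. By (2.2),
$$\limsup_j\langle g,x_{n_j+1}-x^*\rangle\le0.$$
Lemma 2.7, applied to (3.4), yields $x_n\to x^*$.

For the converse, choose $m$ and real $t_1,\dots,t_m$ with $Q_m(t)<0$, and set $t_{m+1}=0$. Identify $\mathbb R^2$ with $\mathbb C$. Let $T_k=I$ for $k>m$. For $k\le m$ and small $\delta>0$, let $T_k$ be multiplication by
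$$\omega_k=1+\frac{e^{\mathrm i\theta_k}-1}{1-\kappa_k},\qquad
\theta_k=\delta(1-\kappa_k)(t_k-\gamma_{k+1}t_{k+1}).$$
From
$$1=|\kappa_k+(1-\kappa_k)\omega_k|^2=\kappa_k+(1-\kappa_k)|\omega_k|^2-\kappa_k(1-\kappa_k)|1-\omega_k|^2$$
we get $|\omega_k|^2=1+\kappa_k|1-\omega_k|^2$. Thus each $T_k$ satisfies (2.1) with equality for $\kappa=\kappa_k$.

Use (2.13) with $n=m$, $z=1$ and $p=0$. We have $h_k=\omega_k(1+d_{k+1})-1$ and
$$\omega_k=1+\mathrm i\delta(t_k-\gamma_{k+1}t_{k+1})+O(\delta^2).$$
Backward induction gives $h_k=\mathrm i\delta t_k+O(\delta^2)$. Iterating the equality case of (2.10), we obtain
$$1-|W_m1|^2=\delta^2Q_m(t)+O(\delta^3).$$
Fix $\delta$ so small that $|W_m1|>1$ and $W_n1\ne0$ for $n<m$. Then some $\omega_k\ne1$, so $0$ is the only common fixed point. Moreover, $W_n=W_m$ for $n\ge m$, and (2.4) becomes $x_{n+1}=(1-\alpha_n)(W_n1)x_n$. Hence $|x_{n+1}|/|x_n|\to|W_m1|>1$. $\square$

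**Remark 3.2** The convergence proof uses $W_n$ only through the first inequality in (2.14) and the conclusion of Lemma 2.4. It therefore remains valid if step $n$ uses any depth $m_n\to\infty$ and its own admissible sequence of weights, subject to (2.15).

For positive constants, all admissible weights can be written down explicitly. The description is analogous to the parametrization of Wall's chain sequences [13].

**Corollary 3.3** *Let $\kappa_k\in(0,1)$ and assume (a) and (b). Algorithm (2.4) converges for all data as in Theorem 3.1 if and only if there are numbers $a_k\in(0,1-\kappa_k)$ such that*
$$\gamma_1=a_1,\qquad\gamma_{k+1}=a_{k+1}\,\frac{1-\kappa_k-a_k}{1-(1+\kappa_k)a_k}.\tag{3.5}$$
*In particular, such weights always exist, even when $\sup_k\kappa_k=1$. If $\kappa_k=\kappa$ and $\gamma_k=\gamma$ for all $k$, the condition is*
$$\gamma\le\Big(\frac{1-\kappa}{1+\kappa}\Big)^2.\tag{3.6}$$
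*The same equivalences hold when the $T_k$ are restricted to $\kappa_k$-strict pseudocontractions.*

*Proof* Put $a_k=\gamma_k(1+r_k)$ in (2.6). Then $b_k=1-\kappa_k-a_k$ and $1+r_{k+1}=\psi_k(a_k)$, where
$$\psi_k(a)=1+\kappa_k+\frac{\kappa_k^2}{1-\kappa_k-a}=\frac{1-(1+\kappa_k)a}{1-\kappa_k-a}.$$
So (3.5) follows from Lemma 2.2 and Theorem 3.1. Since $\psi_k>1$ on $(0,1-\kappa_k)$, every choice of the $a_k$ gives weights in $(0,1)$.

In the constant case put $\nu=(1-\kappa)/(1+\kappa)<1-\kappa$. The function $\psi=\psi_k$ is increasing, and $\psi(\nu)=1/\nu$. If $\gamma\le\nu^2$, the recursion $a_{k+1}=\gamma\psi(a_k)$ gives $a_k\le\nu$ for all $k$, so the weights are admissible.

Conversely, the identity
$$\nu^2\big(1-(1+\kappa)a\big)-a(1-\kappa-a)=(a-\nu)^2$$
shows that $a/\psi(a)\le\nu^2$ on $(0,1-\kappa)$. Admissibility therefore implies
$$\gamma^n=a_n\prod_{k<n}\frac{a_k}{\psi(a_k)}\le\nu^{2(n-1)}$$
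for all $n$, and so $\gamma\le\nu^2$. $\square$

**Remark 3.4** Suppose that each $\kappa$-strict pseudocontraction $T_k$, $0<\kappa<1$, is first replaced by $\theta I+(1-\theta)T_k$, where $0\le\theta<1$. The new constant is $(\kappa-\theta)/(1-\theta)$, and on $K=H$ this substitution is a bijection between the two classes. The customary choice is $\theta\ge\kappa$. For $\theta<\kappa$, Corollary 3.3 gives the exact range of constant weights:
$$\gamma\le\Big(\frac{1-\kappa}{1+\kappa-2\theta}\Big)^2.$$

**Remark 3.5** Take $\kappa_k=1/2$ and $a_k=2/5$ in (3.5). Then $\gamma_1=2/5$ and $\gamma_k=1/10$ for $k\ge2$, and Theorem 3.1 applies. Yet there is no $\varepsilon>0$ such that
$$\|W_nz-p\|^2\le\|z-p\|^2-\varepsilon\|W_nz-z\|^2$$
for all $n$ and all families. Otherwise the planar examples above would give $Q_n(t)\ge\varepsilon\gamma_1^2t_1^2$, and $\gamma_1$ could be increased without losing admissibility. This is impossible: $\psi(a)/10>a$ on $(2/5,1/2)$ and $\psi(a)\to\infty$ as $a\uparrow1/2$, so the recursion would leave that interval. Thus Lemma 2.4 cannot be replaced by a uniform estimate of this form.

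For strict pseudocontractions we also have a rate, which includes the example in Remark 3.5.

**Theorem 3.6** *In the convergence part of Theorem 3.1, let each $T_k$ be a $\kappa_k$-strict pseudocontraction with $\kappa_k\in(0,1)$, and assume $\sup_k\gamma_k<1$. Let $\lambda_n$ and $\eta_n$ be constant, and take*
$$\alpha_n=\frac2{\sigma(n+n_0)},\qquad n_0\ge\frac{2\max\{1,\|A\|\}}\sigma.$$
*Then, for every fixed $k$,*
$$\|x_n-y_n\|+\|y_n-z_n\|+\|x_n-T_kx_n\|\le C_kn^{-1/2}.$$
*The constant $C_k$ depends only on $k$, the numerical parameters, $\|A\|$, $\|x_1-x^*\|$ and $\|\tau f(x^*)-Ax^*\|$.*

*Proof* By (2.1), Lemma 2.3 applies to $x=z-z'$ and $u_k=U_{n,k}z-U_{n,k}z'$. It shows that $W_n$ is nonexpansive.

It also applies to $x=0$ and $u_k=U_{n+1,k}z-U_{n,k}z$ for $k\le n+1$. In this case $e_k=-(1+r_k)\|u_k\|^2$. Hence (2.12), (2.14) and $r_{n+1}\ge0$ give
$$\|W_{n+1}z-W_nz\|^2\le\Lambda_n(1+r_{n+1})\|U_{n+1,n+1}z-z\|^2\le4\Lambda_n\|z-x^*\|^2.$$

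Put $\delta_n=\|x_{n+1}-x_n\|$ and $l=n+n_0+1$. Subtracting consecutive steps of (2.4) and using (3.2), we obtain constants $M,M'$ such that
$$\delta_{n+1}\le(1-\sigma\alpha_{n+1})\delta_n+M\big(|\alpha_{n+1}-\alpha_n|+\Lambda_n^{1/2}\big)\le\Big(1-\frac2l\Big)\delta_n+\frac{M'}{l^2}.$$
As in Sabach and Shtern [14], induction gives $(n+n_0)\delta_n\le\max\{(1+n_0)\delta_1,M'\}$.

By (3.3), $\|x_n-w_n\|=O(1/n)$, so every term on the right of (3.1) is $O(1/n)$. Use (2.13) with $z=z_n$ and $p=x^*$. Then $d_1=w_n-z_n=O(n^{-1/2})$. Since $b_k>0$, (2.12) gives $h_k+c_kd_{k+1}=O(n^{-1/2})$. As $c_k\ne0$, induction on $k$ shows that $h_k$ and $d_{k+1}$ are $O(n^{-1/2})$. Finally,
$$T_k(z_n+d_{k+1})=z_n+h_k,$$
and the Lipschitz continuity of $T_k$ gives the estimate. $\square$

**Remark 3.7** The exponent $1/2$ cannot be improved uniformly over the data. On $\mathbb C$, take $A=I$, $\tau f\equiv1$, $x_1=1$ and $B_2=0$. Let $T_1=e^{\mathrm i\theta}I$ with $|1-e^{\mathrm i\theta}|=N^{-1/2}$, and let $T_k=I$ for $k\ge2$. Then $W_n$ is multiplication by $w=1-\gamma_1+\gamma_1e^{\mathrm i\theta}$. The mapping $B_1=\lambda^{-1}(1-\bar w)I$ is $\lambda/(2\gamma_1)$-inverse-strongly monotone. With $\lambda_n=\lambda$, the iterates lie in $(0,1]$ and
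$$x_{n+1}=\alpha_n+(1-\alpha_n)|w|^2x_n\ge\Big(1-\frac1{4N}\Big)x_n.$$
Hence $|x_N-T_1x_N|\ge\frac34N^{-1/2}$.

We finish with an application to Lipschitz pseudocontractions. No sequence of weights works for all such families, because (2.8) fails as soon as $\kappa_1\ge1-\gamma_1$. The obstruction disappears if each mapping is listed twice, so that two adjacent levels of (2.3) form a step of Ishikawa's type [15]. No common bound on the Lipschitz constants is needed.

**Theorem 3.8** *Let $S_i:K\to K$ be $L_i$-Lipschitz pseudocontractions with $L_i\ge1$, and put $L_0=1$. Set $T_{2i-1}=T_{2i}=S_i$, and choose*
$$0<\gamma_{2i}\le\frac1{8L_i},\qquad 0<\gamma_{2i-1}\le\frac{\gamma_{2i}}{7+4L_{i-1}^2}.$$
*Let $B_1,B_2,f,A,\tau$ be as in Theorem 3.1. Assume (a), (b) and*
$$F=\bigcap_iF(S_i)\cap VI(K,B_1)\cap VI(K,B_2)\ne\emptyset.$$
*Then (2.4), with $W_{2n}$ in place of $W_n$, converges strongly to $x^*=P_F(\tau f+I-A)x^*$.*

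*Proof* Use (2.13) at depth $2n$, with $p\in F$. We prove by backward induction that
$$D_{2i+1}\ge(6+4L_i^2)\|d_{2i+1}\|^2,\qquad0\le i\le n.\tag{3.7}$$
Both sides vanish for $i=n$. Assume (3.7) for some $i\ge1$, and write
$$a=\gamma_{2i-1},\quad\beta=\gamma_{2i},\quad h=h_{2i-1},\quad h'=h_{2i},\quad d=d_{2i+1}.$$
Two applications of (2.10) with constant $1$ give
$$\frac{D_{2i-1}}{a\beta}\ge D_{2i+1}-\|d\|^2+2\langle h',d\rangle+2\langle h,h'\rangle-2\beta\|h'\|^2-\frac a\beta\|h\|^2.$$
Since $h-h'=S_i(z+\beta h')-S_i(z+d)$, we have
$$2\langle h,h'\rangle\ge\|h\|^2+(1-2L_i^2\beta^2)\|h'\|^2-2L_i^2\|d\|^2.$$
Also $2\langle h',d\rangle\ge-\frac12\|h'\|^2-2\|d\|^2$ and $\frac12-2\beta-2L_i^2\beta^2\ge\frac15$. Combining these inequalities with (3.7), we obtain
$$D_{2i-1}\ge a\beta\Big(\frac12D_{2i+1}+\frac15\|h_{2i}\|^2\Big)+\Big(\frac\beta a-1\Big)\|d_{2i-1}\|^2.\tag{3.8}$$
As $\beta/a-1\ge6+4L_{i-1}^2$, the induction is complete.

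In particular, $\|W_{2n}z-p\|\le\|z-p\|$. Suppose that $D_1\to0$ along a bounded sequence of points, with depths tending to infinity. Then (3.8) gives $h_k\to0$ for every fixed $k$. By Lemma 2.5 and the last paragraph of the proof of Lemma 2.4, the conclusion of Lemma 2.4 holds for these mappings. As noted in Remark 3.2, the convergence proof of Theorem 3.1 now applies without change. $\square$
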